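\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Uniform posterior limits]{Uniform Posterior Limits of Bayesian Neural Networks with Dependent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apollonio, Franzina and Torrisi \cite{AFT} identified the infinite-width posterior of a neural network with dependent weights, for a fixed training set. We determine when the convergence is uniform in the observed responses. Consider a ReLU network whose node variances are rescaled independent copies of a positive random variable $Y$ with a finite negative moment. We prove that the convergence is uniform if and only if there is one hidden layer and $\Pm(Y>v)\sim cv^{-\alpha}$ for some $\alpha\in(0,1)$. It then holds in total variation, and for the horseshoe prior the error at width $n$ is at most $C/n$ for all responses. With a second hidden layer, two training inputs suffice to bring the two posteriors arbitrarily close to maximal distance, however large the widths are. The positive result rests on a local limit theorem with uniform relative error, which requires no regularity of the directions of the heavy-tailed summands.
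\end{abstract}

{\scriptsize
\noindent{\em Keywords }{Bayesian Analysis; Deep Neural Networks; Horseshoe Prior; Local Limit Theorems; Regular Variation}

\noindent{\em 2020 Mathematics Subject Classification }{60F05; 60E07, 62F15, 68T07}
}

\section{Introduction}

The posterior of a neural network of finite width is rarely tractable, so it is often replaced by its infinite-width limit. The width belongs to the prior and is chosen before the responses are seen. One would therefore like a single width at which the replacement is accurate for every response. We ask for which networks such a width exists.

\paragraph{Overview.} Under a Gaussian prior the limit is a Gaussian process \cite{Neal}. Lee et al.\ \cite{L} give each hidden node a random variance, shared by its outgoing weights, and obtain a Gaussian mixture. Apollonio, Franzina and Torrisi \cite{AFT} prove that the corresponding posteriors converge weakly. They compute the limit when its random covariance is invertible, and give conditions for invertibility. For Gaussian priors, posterior convergence is due to \cite{H}, and rates are obtained in \cite{T,CP}. Inference with stable limits is developed in \cite{LB}.

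These convergence theorems keep the dataset fixed. The step from the prior to the posterior divides by the marginal likelihood, which vanishes as the responses grow, so a bound on the distance between the priors gives nothing uniform. For Gaussian priors this loss is to be expected: finite networks have heavier tails than their limit \cite{V}, and in a large deviation regime the posterior selects a different kernel \cite{PTZ}. A heavy-tailed limit retains the large weights of the finite network, and there the answer is not evident.

What is needed is a local limit theorem with relative error on the whole space. Multivariate results in this direction are available for regularly varying densities \cite{NZ}, and related bounds on convolution powers for densities controlled by radial ones \cite{FT}. The contribution of a ReLU node has no density, since it charges cones of several dimensions. The decay of a stable density with a singular spectral measure can depend strongly on the direction \cite{W}.

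\paragraph{Our contribution.} Theorem~\ref{thm:main} is our main result. It gives a necessary and sufficient condition for uniformity in a class of priors containing the Gaussian prior and both examples of \cite{AFT}. The network must be shallow, and its variances must lie in the domain of \emph{normal} attraction of a positive stable law. To our knowledge, neither direction was known for heavy-tailed limits.

Sufficiency comes from Theorem~\ref{thm:prior}, which allows general activations, several outputs and non-stable limits. Theorem~\ref{thm:rate} adds the rate $1/n$ for the horseshoe prior. We work in a weighted convolution algebra, following the one-dimensional method of Chover, Ney and Wainger \cite{CNW}. The new ingredient is Lemma~\ref{le:kesten}, a bound of Kesten type that holds for every law of the directions. Its proof selects a basis of maximal volume, as in Auerbach's lemma and the barycentric spanners of \cite{AK}.

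Necessity is proved by examples. In Theorem~\ref{thm:deep}, a deep network observes two large responses that are close to each other. At every finite width the posterior makes the two outputs exactly equal, while in the limit it separates them by an unbounded amount. In Theorem~\ref{thm:slow}, a slowly varying factor in the tail of the variances destroys uniformity for a shallow network, although it leaves the limit unchanged.

\paragraph{Plan of the paper.} Section~\ref{sec:model} describes the model and Section~\ref{sec:prel} collects standard facts. Sections~\ref{sec:prior} and~\ref{sec:post} treat the prior and the posterior. Section~\ref{sec:nec} contains the counterexamples, and Section~\ref{sec:ill} applies the results to the two models of \cite{AFT}. The rate is proved in the Appendix.

\section{Neural networks}\label{sec:model}

\subsection{Dependent weights and the infinite-width limit}

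Fix a depth $L\ge1$ and dimensions $n_0,n_{L+1}$, and let $n=(n_1,\ldots,n_L)$ be the hidden widths. For $x\in\R^{n_0}$ and $1\le\ell\le L$, set
\begin{align*}
Z_h^{(1)}(x)&:=B_h^{(1)}+n_0^{-1/2}\sum_{j=1}^{n_0}N_{hj}^{(1)}x_j,\\
Z_h^{(\ell+1)}(x)&:=B_h^{(\ell+1)}+\sum_{j=1}^{n_\ell}\sqrt{V_j^{(\ell)}}\,N_{hj}^{(\ell+1)}\sigma(Z_j^{(\ell)}(x)).
\end{align*}
Under the prior all the parameters are independent. The $B$'s are $\mathcal N(0,C_B)$ with $C_B\ge0$, the $N$'s are $\mathcal N(0,C_W)$ with $C_W>0$, and $V_j^{(\ell)}$ is a copy of a non-negative random variable $V_{n_\ell}$. The hypotheses of \cite{L,AFT}, assumed throughout, are:
\begin{itemize}
\item[$(i)$] $\sigma$ is continuous and grows at most polynomially;
\item[$(ii)$] the sum of $k$ independent copies of $V_k$ converges in law, as $k\to\infty$, to the infinitely divisible law $\mathrm{ID}(a,\rho)$ with drift $a\ge0$ and L\'evy measure $\rho$.
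\end{itemize}
We write $\rho_k:=k\,\Pm(V_k\in\cdot)$, $\bar\rho(v):=\rho((v,\infty))$ and $\bar\rho_k(v):=\rho_k((v,\infty))$.

Fix distinct inputs $x(1),\ldots,x(d+t)$, of which the first $d\ge1$ are training inputs and the other $t\ge0$ are test inputs. Let $P_n$ be the prior law of the outputs at these points, a measure on $\R^D$ with $D:=n_{L+1}(d+t)$. Given the preceding layers, the nodes of layer $\ell$ are independent vectors $Z_j^{(\ell)}\sim\mathcal N(0,\K_n^{(\ell)})$ in $\R^{d+t}$. Here $\K_n^{(1)}=\K^{(1)}:=(C_B+C_Wx(i)^\top x(i')/n_0)_{i,i'}$ and
\begin{equation}\label{eq:Kn}
\K_n^{(\ell+1)}=C_B\mathbf 1\mathbf 1^\top+C_W\sum_{j=1}^{n_\ell}V_j^{(\ell)}\sigma(Z_j^{(\ell)})\sigma(Z_j^{(\ell)})^\top .
\end{equation}
The limiting covariances are defined by
\begin{equation}\label{eq:K}
\K^{(\ell+1)}=C_B\mathbf 1\mathbf 1^\top+C_W\Big(a\,\E[\sigma(\zeta_1)\sigma(\zeta_1)^\top\,|\,\K^{(\ell)}]+\sum_jT_j\sigma(\zeta_j)\sigma(\zeta_j)^\top\Big),
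\end{equation}
where, given $\K^{(\ell)}$, the $\zeta_j$ are i.i.d.\ $\mathcal N(0,\K^{(\ell)})$ and $\{T_j\}$ is an independent Poisson process with mean measure $\rho$. Let $P$ be the mixture of the laws $\mathcal N(0,\mathbf{Id}_{n_{L+1}}\otimes\K^{(L+1)})$. By \cite[Theorem 16]{L}, $P_n\to P$ weakly when $n_1,\ldots,n_L$ tend to infinity in this order. Also $\K_n^{(2)}\to\K^{(2)}$ in law; see \cite[Lemma 4]{AFT}, which is taken from \cite{L}.

\subsection{Posterior distributions}

Split $\xi\in\R^D$ into its training and test coordinates, $\xi=(\xi',\xi'')$. For responses $y\in\R^{n_{L+1}d}$, put
\[
g_y(\xi):=e^{-\|\xi'-y\|^2},\qquad \dd\Pi_n^y\propto g_y\,\dd P_n,\qquad \dd\Pi^y\propto g_y\,\dd P .
\]
Theorem 3 of \cite{AFT} states, for $t=0$ and fixed $y$, that $\Pi_n^y\to\Pi^y$ weakly, and writes $\Pi^y$ as an explicit Gaussian mixture. It assumes
\begin{equation}\label{eq:inv}
\Pm(\det\K^{(L+1)}>0)=1 .
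\end{equation}
We use the total variation distance $d_{TV}$ and the distance $d_{BL}(\Pi,\Pi'):=\sup_h|\int h\,\dd\Pi-\int h\,\dd\Pi'|$, where $h:\R^D\to[0,1]$ is $1$-Lipschitz. The latter metrizes weak convergence, and $d_{BL}\le d_{TV}\le1$.

\subsection{Scaled ReLU networks}

We speak of a \emph{scaled ReLU network} if $\sigma(z)=\max\{z,0\}$, $C_B>0$, $n_{L+1}=1$, the limit in $(ii)$ is not zero, and
\begin{equation}\label{eq:scaled}
V_k=Y/b_k,\qquad Y>0,\qquad \E Y^{-\gamma}<\infty\ \text{ for some }\gamma\in(0,1/4],
\end{equation}
with constants $b_k>0$. By \cite[Section XIII.6]{F} there are two cases.
\begin{itemize}
\item \emph{Gaussian case}: $a>0$ and $\rho=0$, so that $P$ is Gaussian.
\item \emph{Stable case}: $a=0$, $\bar\rho(v)=c_0v^{-\alpha}$ with $\alpha\in(0,1)$, and $\Pm(Y>v)=v^{-\alpha}\Lambda(v)$, where $\Lambda$ is slowly varying, $b_k\to\infty$ and $kb_k^{-\alpha}\Lambda(b_k)\to c_0>0$.
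\end{itemize}

\section{Preliminaries}\label{sec:prel}

We write $p:=2\alpha$, $B(z)$ for the closed unit ball centred at $z$, and $|\nu|$ for the variation of a signed measure $\nu$. Positive constants $c,C$ may depend on the model and the inputs, but never on $y$. They depend on the widths only in Section~\ref{sec:nec}.

\subsection{Regular variation}

We use three standard facts; see \cite{BGT,Br,F}. Let $m$ be a L\'evy measure on $(0,\infty)$ whose tail $\bar m$ is regularly varying with index $-\alpha$, and let $F(w):=\int(2\pi v)^{-1/2}e^{-w^2/(2v)}m(\dd v)$. First, there is $k_\alpha>0$, depending only on $\alpha$, such that
\begin{equation}\label{eq:abel}
F(w)\sim k_\alpha\,\bar m(w^2)/w,\qquad w\to\infty .
\end{equation}
Second, for every $c>0$,
\begin{equation}\label{eq:potter}
\lim_{u\to\infty}\int_0^\infty\Big|\frac{F(u/v)}{F(u)}-v^{1+p}\Big|\,\frac{e^{-cv^2}}{v}\,\dd v=0 .
\end{equation}
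Both follow from Potter's bounds and dominated convergence; in \eqref{eq:potter} one also uses $F(w)\le Cw^{-3}$ for bounded $w>0$. Third, in the stable case let $X_j\ge0$ be i.i.d.\ with all moments finite, independent of the variances. By Breiman's lemma and the additivity of regularly varying tails, as $v\to\infty$,
\begin{equation}\label{eq:breiman}
\Pm\Big(\sum_{j\le k}V_j^{(1)}X_j^2>v\Big)\sim k\,\E[X_1^p]\,\Pm(V_1^{(1)}>v),\qquad
\Pm\Big(\sum_jT_jX_j^2>v\Big)\sim\E[X_1^p]\,\bar\rho(v).
\end{equation}

\subsection{Gaussian mixtures}\label{ss:gm}

If random covariance matrices converge in law to an almost surely invertible one, then the associated centred Gaussian mixtures converge in total variation. This follows from Skorohod's representation and Scheff\'e's lemma. The limiting mixture has a density that is bounded below on compact sets.

\section{The infinite-width limit under the prior}\label{sec:prior}

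In this section $L=1$ and $n=n_1$. The activation and the output dimension are general.

\begin{thm}\label{thm:prior}
Assume $\sigma\not\equiv0$, \eqref{eq:inv} and, for some $\alpha>0$,
\begin{equation}\label{eq:tail}
c\le v^\alpha\bar\rho(v)\le C\ \text{ for }v\ge1,\qquad \lim_{n\to\infty}\sup_{v\ge1}v^\alpha|\bar\rho_n(v)-\bar\rho(v)|=0 .
\end{equation}
Then
\begin{equation}\label{eq:eps}
\varepsilon_n:=\sup_{z\in\R^D}\frac{|P_n-P|(B(z))}{P(B(z))}\longrightarrow0 .
\end{equation}
Moreover, with $M:=(1+p)D$,
\begin{equation}\label{eq:harnack}
P(B(z+u))\le C(1+\|u\|)^MP(B(z)),\qquad z,u\in\R^D .
\end{equation}
\end{thm}

The \emph{horseshoe prior} is given by $V_n=\pi^2H^2/n^2$ with $H$ half-Cauchy. A change of variables gives
\begin{equation}\label{eq:hs}
\rho_n(\dd v)=\frac{v^{-1/2}}{v+\pi^2/n^2}\,\dd v,\qquad \rho(\dd v)=v^{-3/2}\,\dd v,\qquad a=0,
\end{equation}
so \eqref{eq:tail} holds with $\alpha=1/2$. The next theorem is proved in Appendix~\ref{app}.

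\begin{thm}\label{thm:rate}
Assume $\sigma\not\equiv0$ and \eqref{eq:inv}. For the horseshoe prior, $\varepsilon_n\le C/n$.
\end{thm}

Both theorems depend on the following lemma, whose proof closes the section. Let $\omega(w):=\frac p2(1+|w|)^{-1-p}$, a probability density on $\R$.

\begin{lem}\label{le:kesten}
Let $S$ be any random vector in $\R^D$, let $W$ be independent of $S$ with density $\omega$, and let $\mu$ be the law of $WS$. Then, as measures,
\[
\mu^{*k}\le k^{(2+p)D}\sum_{r=0}^D\mu^{*r},\qquad k\ge1 .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:prior}]
A hidden node of variance $v$ adds $\sqrt v\,N\otimes\sigma(\zeta)$ to the output, where $N\sim\mathcal N(0,C_W\mathbf{Id}_{n_2})$ and $\zeta\sim\mathcal N(0,\K^{(1)})$. Write $N=\chi U$, with $U$ uniform on the unit sphere and $\chi$ independent with density $f_\chi(w)\propto|w|^{n_2-1}e^{-w^2/(2C_W)}$ on $\R$. The contribution is then $\sqrt v\,\chi S$, where $S:=U\otimes\sigma(\zeta)$ has all moments by $(i)$.

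The vector $\sigma(\zeta)$, and hence $S$, is not concentrated on a proper linear subspace. Indeed, suppose that $e^\top\sigma(\zeta)=0$ a.s.\ for some $e\ne0$. If $C_B>0$, the support of $\zeta$ contains all multiples of $\mathbf 1$, so $e^\top\mathbf 1=0$. Whether or not $C_B>0$, we get $e^\top\K^{(2)}e=0$, against \eqref{eq:inv}.

\emph{Step 1: a norm.} Let $\mu$ be as in Lemma~\ref{le:kesten} for this $S$, and define
\[
\psi(z):=(1+\|z\|)^{-M},\qquad q:=\psi*\sum_{r=0}^D\mu^{*r},\qquad \|\nu\|_q:=\sup_z\frac{(|\nu|*q)(z)}{q(z)} .
\]
By definition $\|\nu*\nu'\|_q\le\|\nu\|_q\|\nu'\|_q$. Lemma~\ref{le:kesten} with $k=D+1$ gives $\|\mu\|_q<\infty$. We have $q\ge\psi$, and $q$ inherits from $\psi$ the bound
\begin{equation}\label{eq:qshift}
q(z+u)\le(1+\|u\|)^Mq(z).
\end{equation}
Therefore
\begin{equation}\label{eq:norm}
|\nu|(B(z))\le2^M\|\nu\|_q\,q(z),\qquad \|\nu\|_q\le\int(1+\|u\|)^M|\nu|(\dd u).
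\end{equation}

\emph{Step 2: variances larger than one.} Put $k_w(v):=v^{-1/2}f_\chi(w/\sqrt v)$ and
\[
f(w):=\int_{(1,\infty)}k_w\,\dd\rho=k_w(1)\bar\rho(1)+\int_1^\infty k_w'(v)\bar\rho(v)\,\dd v .
\]
Define $f_n$ in the same way from $\rho_n$. Since $|k_w'(v)|\le Cv^{-3/2}e^{-cw^2/v}$, we have $k_w(1)+\int_1^\infty|k_w'(v)|v^{-\alpha}\dd v\le C\omega(w)$. So \eqref{eq:tail} gives $f\le C\omega$ and $\sup|f_n-f|/\omega\to0$. Also $f(w)\ge c\,\omega(w)$ for $|w|\ge1$. To see this, note that for a large constant $A$ the interval $(w^2,Aw^2]$ has $\rho$-measure at least $c|w|^{-p}$, and $k_w\ge c/|w|$ on it.

Let $\beta$ be the image of $f(w)\dd w\,\Pm(S\in\dd s)$ under $(w,s)\mapsto ws$, and define $\beta_n$ likewise. Then $\beta\le C\mu$ and $|\beta_n-\beta|\le o(1)\mu$. Thus $\|\beta\|_q<\infty$ and $\|\beta_n-\beta\|_q\to0$.

\emph{Step 3: convergence in norm.} Conditioning on the number of variances larger than one,
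\begin{equation}\label{eq:expand}
P_n=\sum_{k=0}^n\binom nk\frac1{n^k}\Big(1-\frac{\bar\rho_n(1)}n\Big)^{n-k}\beta_n^{*k}*\kappa_{n,k},\qquad
P=\sum_{k\ge0}\frac{e^{-\bar\rho(1)}}{k!}\,\beta^{*k}*\kappa .
\end{equation}
Here $\kappa_{n,k}$ is the law of the bias plus $n-k$ nodes whose variances are conditioned on $V_n\le1$. The measure $\kappa$ is the Gaussian mixture obtained by deleting the points $T_j>1$ in \eqref{eq:K}. Its covariance is a.s.\ invertible by \eqref{eq:inv}, because the event that nothing is deleted has positive probability and is independent of that covariance.

By $(ii)$, $\int(1-e^{-sv})\rho_n(\dd v)\to as+\int(1-e^{-sv})\rho(\dd v)$ for $s>0$. By \eqref{eq:tail} the integrals over $(1,\infty)$ converge separately. Hence, for fixed $k$, the sum of the $n-k$ conditioned variances converges to $\mathrm{ID}(a,\rho|_{(0,1]})$. The covariances then converge in law, and $\kappa_{n,k}\to\kappa$ in total variation by Section~\ref{ss:gm}.

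For large $n$, each moment of $\kappa_{n,k}$ is bounded uniformly in $n$ and $k$. Indeed, the trace of its covariance is a constant plus a sum of independent variables $X_j\ge0$, with $\sum_j\E X_j^i\le C_i\int_{[0,1]}v\,\rho_n(\dd v)\le C_i'$ for every integer $i\ge1$. By \eqref{eq:norm} and the Cauchy--Schwarz inequality, $\|\kappa_{n,k}\|_q\le C$ and $\|\kappa_{n,k}-\kappa\|_q\to0$. So the terms in \eqref{eq:expand} converge one by one, and the $k$-th has norm at most $C^{k+1}/k!$. It follows that
\begin{equation}\label{eq:conv}
\|P\|_q<\infty,\qquad\|P_n-P\|_q\to0 .
\end{equation}

\emph{Step 4: a lower bound for $P$.} Let $S_1,\ldots,S_D$ be independent copies of $S$. For some $A$, with positive probability the matrix $(S_1\ldots S_D)$ and its inverse have operator norms at most $A$. On this event write $z=\sum_iu_iS_i$, where $|u_i|\le A\|z\|$. The set $\{w:|w|\ge1,\,|w-u_i|\le2\}$ has Lebesgue measure at least $2$, and $f\ge c(1+\|z\|)^{-1-p}$ on it. So $\beta^{*D}$ gives mass at least $c\psi(z)$ to the ball of radius $2A\sqrt D$ around $z$. The density of $\kappa$ is locally bounded below, and hence
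\[
(\kappa*\beta^{*D})(B(z))\ge c\,\psi(z).
\]
Next, $\mu\le C\beta+\mu_0$, where $\mu_0:=\Pm(WS\in\cdot\,,|W|\le1)$. Since $\mu_0$ has all moments, $\mu_0*\psi\le C\psi$. Consequently
\begin{equation}\label{eq:lower}
q(z)\le C\sum_{i=0}^D(\beta^{*i}*\psi)(z)\le C\sum_{i=0}^D(\kappa*\beta^{*(D+i)})(B(z))\le C\,P(B(z)).
\end{equation}
By \eqref{eq:norm} and \eqref{eq:lower}, $\varepsilon_n\le C\|P_n-P\|_q$, which proves \eqref{eq:eps}. Together with \eqref{eq:conv} they also give $cq(z)\le P(B(z))\le Cq(z)$, so \eqref{eq:harnack} follows from \eqref{eq:qshift}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:kesten}]
Fix $s_1,\ldots,s_k\in\R^D$, of rank $r\ge1$. Given non-zero $w_1,\ldots,w_k$, let $I(w)$ be the first set $I$ of $r$ indices that maximizes the $r$-dimensional volume spanned by $(w_is_i)_{i\in I}$. By Cramer's rule, each $w_js_j$ is a combination of these vectors with coefficients in $[-1,1]$. Hence, on $\{I(w)=I\}$,
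\[
\sum_{j=1}^kw_js_j=\sum_{i\in I}w_i's_i\quad\text{with }|w_i'|\le k|w_i|,\quad\text{so that }\omega(w_i)\le k^{1+p}\omega(w_i').
\]
For fixed $I$ and $(w_j)_{j\notin I}$, the map $(w_i)_{i\in I}\mapsto(w_i')_{i\in I}$ is a translation. Change variables by this map, drop the constraint $I(w)=I$, and integrate out $(w_j)_{j\notin I}$. For a Borel set $E$ and independent copies $W_j$ of $W$, this gives
\[
\Pm\Big(\sum_{j=1}^kW_js_j\in E\Big)\le k^{(1+p)D}\sum_{|I|\le D}\Pm\Big(\sum_{i\in I}W_is_i\in E\Big).
\]
The term $I=\emptyset$ covers the case $r=0$. Now average over i.i.d.\ $s_j$, and note that at most $k^D$ sets $I$ have a given size $r\le D$.
\end{proof}

\section{The infinite-width limit under the posterior}\label{sec:post}

\begin{thm}\label{thm:main}
For a scaled ReLU network the following are equivalent.
\begin{itemize}
\item[$(a)$] For every choice of the inputs, $\sup_yd_{TV}(\Pi_n^y,\Pi^y)\to0$ as $\min_\ell n_\ell\to\infty$.
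\item[$(b)$] For every choice of the inputs,
\begin{equation}\label{eq:unif}
\inf_{n_1,\ldots,n_L}\ \sup_yd_{BL}(\Pi_n^y,\Pi^y)=0 .
\end{equation}
\item[$(c)$] $L=1$, the stable case holds, and $v^\alpha\Pm(Y>v)$ has a limit in $(0,\infty)$ as $v\to\infty$.
\end{itemize}
\end{thm}

\begin{remark}
Because of the infimum in \eqref{eq:unif}, when $(c)$ fails no way of sending the widths to infinity gives uniformity. This includes the joint limit and all the orders considered in \cite[Theorem 2]{AFT}.
\end{remark}

We deduce sufficiency from a more general statement.

\begin{prop}\label{pr:post}
Under the assumptions of Theorem~\ref{thm:prior},
\[
\sup_yd_{TV}(\Pi_n^y,\Pi^y)\le C\varepsilon_n,\qquad \sup_y\Big|\frac{\int g_y\,\dd P_n}{\int g_y\,\dd P}-1\Big|\le C\varepsilon_n .
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly $(a)$ implies $(b)$. Theorems~\ref{thm:deep} and~\ref{thm:slow} and Proposition~\ref{pr:gauss} below cover all the ways in which $(c)$ can fail, so $(b)$ implies $(c)$.

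Assume $(c)$. Then $v^\alpha\bar\rho_n(v)=nb_n^{-\alpha}\Lambda(b_nv)\to c_0$ uniformly in $v\ge1$, which gives \eqref{eq:tail}. The functions $(b,w)\mapsto\sigma(b+w^\top x(i))$ fail to be differentiable on distinct hyperplanes, so they are linearly independent. The infinitely many i.i.d.\ vectors $\sigma(\zeta_j)$ in \eqref{eq:K} therefore span $\R^{d+t}$ a.s., and \eqref{eq:inv} holds. Proposition~\ref{pr:post} yields $(a)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:post}]
On $B(z)$ we have $g_y\le e^{1-\|z'-y\|^2/2}$. Averaging over unit balls and using \eqref{eq:eps} and \eqref{eq:harnack},
\begin{align*}
\int g_y\,\dd|P_n-P|&\le C\varepsilon_n\int e^{-\|z'-y\|^2/2}P(B(z))\,\dd z\le C\varepsilon_n\int P(B((y,z'')))\,\dd z''\\
&\le C\varepsilon_nP(\|\xi'-y\|\le1)\le C\varepsilon_n\int g_y\,\dd P .
\end{align*}
If $t=0$ there is no integration in $z''$. Both claims follow on normalizing.
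\end{proof}

\section{Necessary conditions for \eqref{eq:unif}}\label{sec:nec}

Throughout this section the network is a scaled ReLU network, and the widths are arbitrary but fixed. A quantity is \emph{negligible} if it is $O(R^{-k})$ for every $k$ as $R\to\infty$.

\begin{thm}\label{thm:deep}
Consider the stable case with $L\ge2$, any two distinct training inputs and $t=0$. With $\gamma$ as in \eqref{eq:scaled}, let
\[
y=(R+u,R-u),\qquad u:=\tfrac12\sqrt{\gamma\log R}.
\]
Then, as $R\to\infty$,
\[
\Pi_n^y(\xi_1=\xi_2)\to1\qquad\text{and}\qquad\Pi^y(\|\xi-y\|\le u)\to1 .
\]
These two sets are at distance $(\sqrt2-1)u\to\infty$. In particular $\sup_yd_{BL}(\Pi_n^y,\Pi^y)=1$.
\end{thm}

\begin{thm}\label{thm:slow}
Consider the stable case with $L=1$, and suppose that $\Lambda$ has no limit in $(0,\infty)$. Take any two distinct training inputs, and their midpoint as a test input. Then $\inf_n\sup_yd_{BL}(\Pi_n^y,\Pi^y)>0$.
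\end{thm}

\begin{prop}\label{pr:gauss}
In the Gaussian case, for every $L$ and a single training input, $\sup_yd_{BL}(\Pi_n^y,\Pi^y)=1$.
\end{prop}

\begin{remark}
In Theorem~\ref{thm:deep} the limiting covariance is a.s.\ invertible, yet the finite-width posterior concentrates on singular covariances. The proof uses the event that the whole first layer is inactive at both inputs. Its prior probability is exponentially small in $n_1$, so the responses in the example are very large. We do not determine the largest range of responses on which a deep network is close to its limit.
\end{remark}

Theorem~\ref{thm:deep} relies on two lemmas, proved at the end of the section. For a $2\times2$ covariance matrix $\K$, let $\tau^2:=K_{11}+K_{22}$ and $\Delta^2:=K_{11}+K_{22}-2K_{12}$. Put $\Phi_{s,\theta}(\K):=\tau^{s+\theta}\Delta^{-\theta}$ if $\Delta>0$, and $\Phi_{s,\theta}(\K):=0$ otherwise.

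\begin{lem}\label{le:ball}
Let $\xi\sim\mathcal N(0,\K)$ with $\Delta>0$. For $s\in[0,2]$, $\theta\in[0,1]$ and $1\le r\le R/2$,
\[
\Pm(\|\xi-R\mathbf 1\|\le r)\le Cr^2R^{-1-s-\theta}\,\Phi_{s,\theta}(\K),
\]
where $C$ is an absolute constant.
\end{lem}

\begin{lem}\label{le:mom}
In the setting of Theorem~\ref{thm:deep}, let $0<s<p$. Then $\E\Phi_{s,\theta}(\K^{(L+1)})<\infty$ for every $\theta\in(0,1)$, and $\E\Phi_{s,\gamma}(\K_n^{(L+1)})<\infty$.
\end{lem}

\subsection{Proof of Theorems \ref{thm:deep} and \ref{thm:slow} and of Proposition \ref{pr:gauss}}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
The matrix $\K^{(1)}$ is invertible. If $\K^{(\ell)}$ is invertible, then a.s.\ both sign patterns $(+,-)$ and $(-,+)$ occur among the $\zeta_j$ in \eqref{eq:K}. So every $\K^{(\ell)}$ is a.s.\ invertible.

Let $B_R$ be the ball of radius $\log R$ around $R\mathbf 1$. Outside it, $g_y$ is uniformly negligible. A Gaussian vector with $\Delta=0$ lies on the diagonal. Hence Lemmas~\ref{le:ball} and~\ref{le:mom}, with $s\uparrow p$ and $\theta\uparrow1$, give
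\begin{equation}\label{eq:upper}
P_n(B_R\cap\{\xi_1\ne\xi_2\})\le R^{-1-p-\gamma+o(1)},\qquad P(B_R)\le R^{-2-p+o(1)} .
\end{equation}

\emph{The finite network.} With positive probability every $Z_j^{(1)}$ is negative at both inputs, and then all later layers take equal values at the two inputs. Since $L\ge2$ and $C_B>0$, with positive probability all the $Z_j^{(L)}$ also lie in $[1,2]$. Independently, with probability $R^{-p+o(1)}$, we have $V_1^{(L)}\in[R^2,2R^2]$ and $V_j^{(L)}\le R^2$ for $j\ge2$. The common output is then conditionally Gaussian with variance between $cR^2$ and $CR^2$, so it falls in $[R-1,R+1]$ with probability at least $c/R$. There $g_y\ge e^{-2-2u^2}=e^{-2}R^{-\gamma/2}$. Thus
\[
\int_{\{\xi_1=\xi_2\}}g_y\,\dd P_n\ge R^{-1-p-\gamma/2+o(1)},
\]
and the first claim follows from \eqref{eq:upper}.

\emph{The limit.} With positive probability $\K^{(L)}$ lies in a fixed compact set of invertible matrices; condition on such a value. With probability at least $cR^{-p}$, the last Poisson process has exactly one point $T$ in $(1,\infty)$, and $T\in[R^2,2R^2]$. Independently, the bias and the other points contribute a vector of norm at most $C$ with probability at least $1/2$. The point $T$ contributes $\sqrt T\,N\sigma(\zeta)$, where $N\sim\mathcal N(0,C_W)$ and $\zeta\sim\mathcal N(0,\K^{(L)})$. On $[1/2,2]^2$ the law of $N\sigma(\zeta)$ has a density bounded below. So $P(B(y))\ge cR^{-2-p}$ for large $R$, and $\int g_y\,\dd P\ge cR^{-2-p}$. By \eqref{eq:upper}, up to a negligible term,
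\[
\Pi^y(\|\xi-y\|>u)\le CR^{2+p}e^{-u^2}P(B_R)\le R^{-\gamma/4+o(1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Take $y=(R,r)$ with $R=r^{1+p}\to\infty$. These responses can be explained by one large node that is active at both training inputs, or by two nodes of sizes $R$ and $r$. We show that the odds of the two explanations are proportional to $\Lambda(r^2)$, and that the test input tells them apart.

We treat the limit as the case $n=\infty$, with $\rho_\infty:=\rho$ and $\Pi_\infty^y:=\Pi^y$. The output $Z\in\R^3$ is the bias plus one jump
\[
J=W\big(\sigma(z_1),\,\sigma(z_2),\,\tfrac12\sigma(z_1+z_2)\big)
\]
for each node. Here $(z_1,z_2)$ has a non-degenerate Gaussian density $\varphi$, and the weights $W$ have intensity
\[
F_n(w):=\int(2\pi C_Wv)^{-1/2}e^{-w^2/(2C_Wv)}\rho_n(\dd v).
\]
By scaling, $r^{1+p}F_\infty(r)$ is a positive constant. For finite $n$, \eqref{eq:abel} gives $r^{1+p}F_n(r)\sim c_n\Lambda(r^2)$ with $c_n>0$.

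An expected sum over the nodes equals an integral against the intensity of one node, with the other nodes replaced by an independent \emph{reduced network}. For finite $n$ this has $n-1$ nodes with unchanged laws. For $n=\infty$ it is a copy of the original, by Mecke's formula \cite[Chapter 4]{LP}. Let $Z'$ be its output. By \eqref{eq:abel} and \eqref{eq:breiman}, for $i=1,2$ and $w\to\infty$,
\begin{equation}\label{eq:oned}
\E e^{-(w-Z_i')^2}\sim\sqrt\pi\,(1-1/n)\,\E[\sigma(z_i)^p]\,F_n(w).
\end{equation}
For $n=1$ the left side has Gaussian decay instead. It remains $O(F_n(w))$ if a second node is removed.

\emph{Step 1: intensities.} Say that a node has type $0$ if $z_1,z_2>0$, type $1$ if $z_1>0>z_2$, and type $2$ if $z_2>0>z_1$. The other nodes contribute nothing. For type $0$, the intensity of $(J_1,J_2)$ has an even density $f_0$ on $\{u_1u_2>0\}\subset\R^2$. For type $i=1,2$ it has an even density $f_i$ on the $i$-th axis. For positive arguments,
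\begin{align*}
f_0(u)&=\frac1{\|u\|}\int_0^\infty F_n(\|u\|/v)\,\varphi(vu/\|u\|)\,\dd v,\\
f_1(w)&=\int_0^\infty\frac{F_n(w/v)}{v}\int_{-\infty}^0\varphi(v,v')\,\dd v'\,\dd v,
\end{align*}
and $f_2$ is analogous to $f_1$. By \eqref{eq:potter}, at infinity $f_0(u)=O(F_n(\|u\|)/\|u\|)$ and $f_2(w)=O(F_n(w))$. Moreover
\begin{equation}\label{eq:dens}
f_1(w)\sim a_1F_n(w),\qquad f_0(u)\sim a_0F_n(u_1)/u_1\quad\text{if }0<u_2=o(u_1),
\end{equation}
where $a_1:=\E[z_1^p;\,z_1>0>z_2]$ and $a_0:=\int_0^\infty v^{1+p}\varphi(v,0)\,\dd v$.

\emph{Step 2: exactly one jump is large.} Fix $\eta>0$ with $(1-\eta)(2+2p)>2+p$. Put $R_1:=R^{1-\eta}$, and call a jump large if $\|(J_1,J_2)\|>R_1$. Large jumps have total intensity at most $R_1^{-p+o(1)}$. On them $f_1,f_2\le R_1^{-1-p+o(1)}$ and $f_0\le R_1^{-2-p+o(1)}$.

The bias and the jumps that are not large add up to a vector of norm at most $R^{1-\eta/2}$, except with negligible probability. This is clear for finite $n$. For $n=\infty$ these jumps are symmetric, of norm at most $2R_1$, and of total second moment $O(R_1^{2-p})$. So their sum, divided by $R_1$, has bounded exponential moments. In particular, configurations with no large jump contribute negligibly to $\E g_y(Z)$.

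A jump of type $1$ does not affect the second coordinate. For large jumps of the other types, the intensity of $J_2$ has density at most $R_1^{-1-p+o(1)}$. Since $F_n(r)=R^{-1+o(1)}$, we obtain
\begin{equation}\label{eq:second}
\E\big[e^{-(r-Z_2')^2};\ Z'\text{ has a large jump}\big]\le R_1^{-p+o(1)}F_n(r)+R_1^{-1-p+o(1)}\le R_1^{-1-p+o(1)} .
\end{equation}
By the choice of $\eta$, this is $o(F_n(r))$.

Configurations with at least two large jumps contribute at most $R_1^{-2-2p+o(1)}$ to $\E g_y(Z)$. If one of the two has type $0$, use the bound on $f_0$ and the total intensity of the other. If one has type $1$, integrate over its size and use \eqref{eq:second}. If both have type $2$, integrate over the size of one, use the total intensity of the other, and apply \eqref{eq:oned} to the first coordinate. This contribution is $o(F_n(R)/R)$, since $F_n(R)/R=R^{-2-p+o(1)}$.

\emph{Step 3: the two explanations.} Let $h(\xi):=\sigma(1-2|\xi_3|/R)$, an admissible test function for $R\ge2$. Write $Z=J+Z'$, where $J$ is the only large jump. Up to negligible terms, we may restrict to the event $\mathcal A$ that $Z'$ has no large jump and $\|Z'\|\le R^{1-\eta/2}$, and to $|Z_1-R|\le\log R$. Then $J_1=R(1+o(1))$ uniformly, so $J$ has type $0$ or $1$.

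For type $0$ we may also assume $|Z_2-r|\le\log R$. Then $J_2=o(R)$ and $J_3=(J_1+J_2)/2$, so $h(Z)=o(1)$. For fixed $Z'$ we have $r-Z_2'\to+\infty$. By \eqref{eq:dens} and dominated convergence, type $0$ contributes
\[
(1+o(1))\,\pi a_0F_n(R)/R
\]
to $\E g_y(Z)$. For type $1$ we have $J_2=0$. By \eqref{eq:oned}, \eqref{eq:dens} and \eqref{eq:second}, its contribution is
\[
(1+o(1))\,\pi a_1a_2(1-1/n)F_n(R)F_n(r),\qquad a_2:=\E\sigma(z_2)^p,
\]
and it is negligible if $n=1$. For this type $h(Z)=\min\{1,|z_2|/z_1\}+o(1)$. By \eqref{eq:potter} again, its contribution to $\E[h(Z)g_y(Z)]$ is obtained on replacing $a_1$ by
\[
a_1':=\E\big[z_1^p\min\{1,|z_2|/z_1\};\,z_1>0>z_2\big]>0 .
\]
Hence, for every $n\le\infty$,
\[
\int h\,\dd\Pi_n^y=\frac{a_1'}{a_1}\,\frac{A_n(r)}{1+A_n(r)}+o(1),\qquad A_n(r):=\frac{a_1a_2}{a_0}\Big(1-\frac1n\Big)r^{1+p}F_n(r).
\]
Here $A_\infty$ is a positive constant and $A_1=0$. For $2\le n<\infty$, $A_n(r)$ is asymptotic to a positive multiple of $\Lambda(r^2)$. Since $\log\Lambda$ has no finite limit, there is $\delta>0$ with $\limsup_{v\to\infty}|\log\Lambda(v)-b|\ge\delta$ for every $b\in\R$. So $\limsup_r|\log(A_n(r)/A_\infty)|\ge\delta$ for every finite $n$. None of $\delta$, $A_\infty$ and $a_1'/a_1$ depends on $n$, and the theorem follows.
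\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:gauss}]
Here $P=\mathcal N(0,K)$ for a constant $K$, so $\Pi^y$ has mean $y-y/(1+2K)$ and variance less than $1/2$. The variance $\K_n^{(L+1)}$ is an unbounded random variable. Hence $\int g_y\,\dd P_n\ge c_\delta e^{-\delta^2y^2/2}$ for every $\delta>0$, and $\Pi_n^y(|\xi-y|>\delta y)\to0$ as $y\to\infty$. Take $\delta<1/(1+2K)$.
\end{proof}

\subsection{Proof of Lemmas \ref{le:ball} and \ref{le:mom}}

\begin{proof}[Proof of Lemma \ref{le:ball}]
Let $X:=(\xi_1+\xi_2)/2$, with variance $v^2\le\tau^2$. The event implies $|X-R|\le r$ and $|\xi_1-\xi_2|\le2r$, so we may assume $v>0$. With $x:=R/v$,
\[
\Pm(|X-R|\le r)\le CrR^{-1}xe^{-x^2/8}.
\]
Write $\xi_1-\xi_2=bX+X'$, where $X'$ is independent of $X$ with standard deviation $w$. Then $\Delta\le|b|v+w\le(1+1/x)\max\{|b|R,w\}$. A Gaussian variable with mean $m$ and standard deviation $w$ lies in $[-2r,2r]$ with probability at most $Cr/\max\{|m|,w\}$. So, for $X\ge R/2$,
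\[
\Pm(|\xi_1-\xi_2|\le2r\,|\,X)\le\min\{1,Cr(1+1/x)/\Delta\}\le Cr(1+1/x)^\theta\Delta^{-\theta}.
\]
Finally $x(1+1/x)^\theta e^{-x^2/8}\le Cx^{-s-\theta}\le C(\tau/R)^{s+\theta}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:mom}]
Let $\K'$ be obtained from a matrix $\K$, with diagonal entries at least $C_B$, by one step of \eqref{eq:Kn} or \eqref{eq:K}. It suffices to prove $\E\Phi_{s,\theta}(\K')\le C\Phi_{s,\theta}(\K)$ with $C$ independent of $\K$. If $\Delta=0$, both sides vanish. Otherwise, let $z_j\sim\mathcal N(0,\K)$ be the nodes, $v_j$ their variances, and $S_j:=\sigma(z_j)$. Discard the nodes with $S_j=0$, and put
\[
r_j:=\frac{\|S_j\|}{|S_{j1}-S_{j2}|}\le\frac{\sqrt2\,\|z_j\|}{|z_{j1}-z_{j2}|},\qquad X^2:=\sum_jv_j\|S_j\|^2,\qquad \pi_j:=\frac{v_j\|S_j\|^2}{X^2}.
\]
If $X=0$, then $\Phi_{s,\theta}(\K')=0$. If $X>0$, then $\tau(\K')^2=2C_B+C_WX^2$ and $\Delta(\K')^2=C_WX^2\sum_j\pi_jr_j^{-2}$. Jensen's inequality gives
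\begin{equation}\label{eq:jensen}
\Phi_{s,\theta}(\K')\le C(X^s+X^{-\theta})\sum_j\pi_jr_j^\theta .
\end{equation}

In the limit network, let $z$, $S$, $r$ refer to a generic node. Since $\bar\rho(v)=c_0v^{-\alpha}$, the points $v_j\|S_j\|^2$ form a Poisson process with mean measure $\E[\|S\|^p]\rho$. They carry i.i.d.\ marks $r_j$, whose law is that of $r$ biased by $\|S\|^p$. Note that $c\tau^p\le\E\|S\|^p\le C\tau^p$ and $\tau^2\ge2C_B$. A positive $\alpha$-stable variable has finite moments of every real order below $\alpha$, so $\E[X^s+X^{-\theta}]\le C\tau^s$. As $\theta<1$, H\"older's inequality bounds the mean of $r_j^\theta$ by
\[
C\tau^{-p}\,\E\big[\|z\|^{p+\theta}|z_1-z_2|^{-\theta}\big]\le C(\tau/\Delta)^\theta,
\]
where $z_1,z_2$ are the coordinates of $z$. The claim follows from \eqref{eq:jensen}.

In the finite network take $\theta=\gamma$. In \eqref{eq:jensen}, bound the sum by $\max_jr_j^\gamma$, and use that on $\{X>0\}$
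\[
\min_jv_j^{1/2}\,\min_{j,i}|z_{ji}|\le X\le\Big(\sum_jv_j\Big)^{1/2}\max_j\|z_j\|,
\]
where $j$ now runs over all the nodes of the layer. The finitely many $v_j$ are independent of the $z_j$ and have finite moments of orders $s/2$ and $-\gamma/2$. Since $3\gamma<1$, H\"older's inequality applied to the Gaussian factors gives $\E\Phi_{s,\gamma}(\K')\le C(\tau^s+1)(\tau/\Delta)^\gamma\le C\Phi_{s,\gamma}(\K)$.
\end{proof}

\section{Illustrations}\label{sec:ill}

\subsection{Model 1}
In the first model simulated in \cite{AFT}, $Y$ is the square of a Weibull variable of shape $1/2$ and $b_k=k$. This is the Gaussian case, with $a=24$. By Proposition~\ref{pr:gauss}, the worst-case distance between the posteriors equals one at every width and depth.

\subsection{Model 2}
The second model is the horseshoe prior, simulated in \cite{AFT} with one hidden ReLU layer. For any distinct inputs, Theorem~\ref{thm:rate} and Proposition~\ref{pr:post} give
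\[
\sup_yd_{TV}(\Pi_n^y,\Pi^y)\le C/n .
\]
With a second hidden layer and two inputs, the supremum equals one for all widths, by Theorem~\ref{thm:deep}. Now keep one layer, change the tail of $Y$ to $v^{-1/2}\log v$, and adjust $b_k$ so that $\rho$ is unchanged. Every $\Pi^y$ stays the same, but by Theorem~\ref{thm:slow} the convergence is no longer uniform.

\appendix
\section{Proof of Theorem \ref{thm:rate}}\label{app}

We keep the notation of the proof of Theorem~\ref{thm:prior}. It suffices to show $\|P_n-P\|_q\le C/n$ for large $n$, which we do by Lindeberg's replacement method. Let $\Gamma_v$ be the law of $\sqrt v\,\chi S$, and let $Q_n:=n^{-1}\int\Gamma_v\,\rho_n(\dd v)$ be the law of the contribution of one node. For $s\in[0,1]$, let $E_s$ be the law of the sum of the contributions of a Poisson process of nodes with mean measure $s\rho$. Expanding as in \eqref{eq:expand} gives $\|Q_n^{*k}\|_q\le C$ for $k\le n$, and $\|E_s\|_q\le C$. For a smooth function $f$, viewed as a density, put $\|f\|_{q,j}:=\sum_{|i|\le j}\|\partial^if\|_q$.

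\begin{lem}\label{le:step}
We have $\|(Q_n-E_{1/n})*f\|_q\le Cn^{-2}\|f\|_{q,4}$.
\end{lem}

\begin{lem}\label{le:smooth}
Let $(n-1)/2\le k\le n$. Each of $Q_n^{*k}$ and $E_{k/n}$ is the sum of a smooth density $f$ with $\|f\|_{q,4}\le C$ and a measure of norm at most $Ce^{-cn}$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The measure $P_n-P$ is the convolution of the law of the bias, which has finite norm, with
\[
Q_n^{*n}-E_1=\sum_{k=0}^{n-1}(Q_n-E_{1/n})*Q_n^{*k}*E_{(n-1-k)/n}.
\]
In each term, Lemma~\ref{le:smooth} applies to one of the last two factors, and the other has bounded norm. By Lemma~\ref{le:step} the term has norm at most $Cn^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:step}]
Let $\mathcal Lf:=\int(\Gamma_v*f-f)\rho(\dd v)$, and define $\mathcal L_n$ from $\rho_n$ in the same way. The law $\Gamma_v$ is symmetric and has all moments. So Taylor's formula and \eqref{eq:qshift} give $\|\Gamma_v*f-f\|_{q,j}\le Cv\|f\|_{q,j+2}$ for $v\le1$. Together with $\|\beta\|_q<\infty$, this yields $\|\mathcal Lf\|_{q,j}\le C\|f\|_{q,j+2}$.

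By \eqref{eq:hs}, $\rho-\rho_n$ is a positive measure with first moment $\pi^2/n$, and it is at most $\pi^2n^{-2}\rho$ on $(1,\infty)$. Hence $\|(\mathcal L-\mathcal L_n)f\|_q\le Cn^{-1}\|f\|_{q,2}$. It remains to subtract the identities
\[
Q_n*f=f+\frac1n\mathcal L_nf,\qquad E_{1/n}*f=f+\frac1n\mathcal Lf+\int_0^{1/n}\Big(\frac1n-s\Big)E_s*\mathcal L^2f\,\dd s,
\]
the second of which is checked by taking Fourier transforms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:smooth}]
Expand as in \eqref{eq:expand}. For $Q_n^{*k}$, the terms with more than $n/10$ variances above one have total norm at most $\sum_{i>n/10}C^{i+1}/i!\le Ce^{-cn}$. It is therefore enough to decompose the Gaussian mixture formed by the variances at most one. It comes either from between $n/3$ and $n$ conditioned nodes, or from a Poisson process with mean measure $s\rho|_{(0,1]}$, $s\in[1/3,1]$. Let $\mathbf A$ be its covariance and $\lambda$ the smallest eigenvalue of $\mathbf A$. As in Step 3, every moment of $\mathrm{Tr}\,\mathbf A$ is bounded.

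Choose a basis of $\R^{d+t}$ in the support of $\sigma(\zeta)$. Take disjoint neighbourhoods of its elements, so small that any choice of one vector from each forms a matrix with smallest singular value at least $c$. For $1/n\le\delta\le1/2$, \eqref{eq:hs} gives $\rho([\delta^2,1])\ge\rho_n([\delta^2,1])\ge c/\delta$. So, except with probability $Ce^{-c/\delta}$, each neighbourhood contains the vector $\sigma(\zeta_j)$ of a node with variance at least $\delta^2$. Thus there is $c_1>0$ with
\[
\Pm(\lambda<c_1\delta^2)\le Ce^{-c/\delta},\qquad1/n\le\delta\le1/2 .
\]
Let $\mathcal G:=\{\lambda\ge c_1n^{-2}\}$. Then $\Pm(\mathcal G^c)\le Ce^{-cn}$ and $\E[\lambda^{-4};\mathcal G]\le C$. For $|i|\le4$, the density $\varphi_{\mathbf A}$ of $\mathcal N(0,\mathbf A)$ satisfies
\[
\int(1+\|u\|)^M|\partial^i\varphi_{\mathbf A}(u)|\,\dd u\le C(1+\lambda^{-2})(1+\mathrm{Tr}\,\mathbf A)^{M/2}.
\]
By \eqref{eq:norm} and the Cauchy--Schwarz inequality, $f:=\E[\varphi_{\mathbf A};\mathcal G]$ satisfies $\|f\|_{q,4}\le C$, and the part of the mixture on $\mathcal G^c$ has norm at most $Ce^{-cn}$.
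\end{proof}

\begin{thebibliography}{99}
\bibitem{AFT} N. Apollonio, G. Franzina and G.L. Torrisi. Posterior Bayesian neural networks with dependent weights. arXiv:2507.22095.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem{BGT} N.H. Bingham, C.M. Goldie and J.L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{Br} L. Breiman. On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} 10, 1965.
\bibitem{CP} L. Celli and G. Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. Preprint, 2025.
\bibitem{CNW} J. Chover, P. Ney and S. Wainger. Functions of probability measures. \emph{J. Analyse Math.} 26, 1973.
\bibitem{F} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
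\bibitem{FT} D. Finkelshtein and P. Tkachov. Kesten's bound for subexponential densities on the real line and its multi-dimensional analogues. \emph{Adv. Appl. Probab.} 50, 2018.
\bibitem{H} J. Hron, Y. Bahri, R. Novak, J. Pennington and J. Sohl-Dickstein. Exact posterior distributions of wide Bayesian neural networks. arXiv:2006.10541.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{L} H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{LB} J. Lor\'ia and A. Bhadra. Deep kernel posterior learning under infinite variance prior weights. arXiv:2410.01284.
\bibitem{NZ} A.V. Nagaev and A. Zaigraev. Multidimensional limit theorems allowing large deviations for densities of regular variation. \emph{J. Multivariate Anal.} 67, 1998.
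\bibitem{Neal} R.M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem{PTZ} K. Papagiannouli, D. Trevisan and G.P. Zitto. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925.
\bibitem{T} D. Trevisan. Wide deep neural networks with Gaussian weights are very close to Gaussian processes. arXiv:2312.11737.
\bibitem{V} M. Vladimirova, J. Verbeek, P. Mesejo and J. Arbel. Understanding priors in Bayesian neural networks at the unit level. \emph{ICML}, 2019.
\bibitem{W} T. Watanabe. Asymptotic estimates of multi-dimensional stable densities and their applications. \emph{Trans. Amer. Math. Soc.} 359, 2007.
\end{thebibliography}

\end{document}
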